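\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Reverse-order Causal Discovery on Dense Random Graphs:\\ The Optimal Number of Tests and of Parallel Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of conditional independence (CI) tests made by the PC algorithm is exponential in the degree of the causal graph. Zhang et al.\ suggested two remedies: start from the largest conditioning sets, and evaluate tests in batches. We determine how far these ideas can go on the usual benchmark, a DAG on $n$ variables with a hidden random order and edge probability $p$. The key observation is that a test between two variables, with a suitably padded conditioning set, acts as a group test for an arbitrary set of candidate parents. First, for $\mathrm{polylog}(n)/n\le p\le 1/2$, we recover the Markov equivalence class with high probability from $|E|(\log_2(1/p)+O(1))$ tests, where $E$ is the edge set. No algorithm succeeds with $|E|\log_2(1/p)$ tests. When $p\to0$, the leading constant is therefore exact, and almost all pairs of variables are never tested. Second, if also $p\le n^{-\varepsilon}$, the least number of polynomial-size batches is $\Theta(1+np^2/\log n)$. Up to mean degree $\frac15\sqrt{n\ln n}$, the first batch alone gives almost all edges with their directions; for a Gaussian model this batch is one matrix inversion. We also prove that very large conditioning sets are unavoidable on denser graphs. All results concern the oracle version of the problem.
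\end{abstract}

\section{Introduction}
Constraint-based causal discovery reconstructs a directed acyclic graph (DAG) from conditional independence (CI) tests. Its standard method, the PC algorithm \cite{sgs}, tries conditioning sets in order of increasing size, and its cost is exponential in the degree. Zhang, Tian, Johnson, Zhang and Jiang \cite{source} noticed that a separating set can be padded with many redundant nodes. They therefore ran the search from the largest sets downward, and they evaluated the tests in batches. They measured large speed-ups on simulated random DAGs, but the cost of their algorithm is still exponential in the degree.

Other work has improved the worst-case bounds. Mokhtarian et al.\ \cite{marvel} eliminate variables one at a time and use $O(n^2+nd^22^d)$ tests for in-degree $d$. They also show that the term $n^2$ is necessary in the worst case. Shiragur et al.\ \cite{shiragur} recover a coarsening of the graph from $O(n^5)$ tests. Franquesa Mon\'es et al.\ \cite{gas} recover the equivalence class from $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. This is the strongest general guarantee we know for dense graphs. All these bounds are at least quadratic. Subquadratic bounds are known for tree-like undirected models \cite{lugosi}.

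Random DAGs have also been studied directly. Feigenbaum et al.\ \cite{unlikely} showed that random conditioning sets rarely separate two nodes of a dense random DAG. Cai et al.\ \cite{cai} used a few random sets of size close to $n$ as a preprocessing step for PC, with each test serving to delete one edge. Reisach et al.\ \cite{reisach} estimate the causal order by counting marginal dependences.

These works leave open the questions behind \cite{source}. How many tests does a typical dense graph require? How many batches? Are large conditioning sets really needed? We answer them for random DAGs with edge probability $p$.

\begin{itemize}
\item \textbf{Optimal number of tests}. A reverse-order algorithm recovers the equivalence class with $\log_2(1/p)+O(1)$ tests per edge (Theorem \ref{thm:main}). Even arbitrary yes/no questions cannot bring this down to $\log_2(1/p)$ (Theorem \ref{thm:entropy}). For example, at mean degree $\sqrt n$ the optimum is $(\frac14+o(1))n^{3/2}\log_2n$ tests.
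\item \textbf{Necessity of large conditioning sets}. Beyond mean degree $5\sqrt{n\ln n}$, an algorithm that conditions on at most half of the variables needs a number of tests exponential in the degree (Theorem \ref{thm:order}).
\item \textbf{Optimal parallelization}. A second algorithm uses $O(1+np^2/\log(1/p))$ batches, and $\Omega(np^2/\log n)$ batches are necessary (Theorem \ref{thm:batch}). Up to mean degree $\frac15\sqrt{n\ln n}$, the first stage of the algorithm of \cite{source} already reveals almost the whole directed graph (Corollary \ref{cor:one}).
\end{itemize}

We borrow recursive elimination from \cite{marvel} and binary splitting from group testing \cite{dorfman,hwang}. Group testing has been used to learn graphs from queries about sets of nodes \cite{angluin}. The new step is to obtain exact group tests from CI tests between two single variables, while the graph and its order are still unknown. Our parallel algorithm recovers sets from their pairwise intersection pattern, a task studied in another random model in \cite{cstz}.

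Section 2 fixes the model. Section 3 gives the main algorithm, Section 4 the lower bounds, and Section 5 the results on batches. Section 6 discusses limitations. The longer proofs are in the appendix.

\section{Preliminaries}
\subsection{Bayesian Network}
Let $G=(V,E)$ be a DAG. We write $pa(v)$ and $ch(v)$ for the parents and children of a node $v$. We put $F_v=pa(v)\cup\{v\}$, the \textit{family} of $v$, and $C_v=ch(v)\cup\{v\}$. Every node counts as its own ancestor, and $an(S)$ is the set of ancestors of $S$. A set $A$ is \textit{ancestral} if $an(A)=A$. A \textit{sink} of $A$ is a node of $A$ without children in $A$; removing it leaves an ancestral set.

The \textit{moral graph} $M_A$ of an ancestral set $A$ joins two nodes if both lie in $F_c$ for some $c\in A$. The neighbors of a sink in $M_A$ are exactly its parents.

We assume that the distribution is Markov and faithful to $G$. A \textit{test} $(i,j,K)$ asks whether $X_i$ and $X_j$ are dependent given $X_K$. It is \textit{positive} if they are, and \textit{negative} otherwise. By the moralization criterion \cite{lauritzen},
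\begin{equation}\label{eq:moral}
(i,j,K)\text{ is positive}\iff i\text{ and }j\text{ are connected in }M_{an(K\cup\{i,j\})}-K .
\end{equation}
Two DAGs give the same answers to all tests if and only if they have the same skeleton and $v$-structures \cite{verma}. The goal is to find this equivalence class, represented by its completed partially directed graph (CPDAG).

We describe large conditioning sets by what they leave out. For $A$ ancestral, distinct $v,w\in A$ and $L\subseteq A$, let
\[
\tau_A(v,w,L)=\bigl(v,\;w,\;A\setminus(L\cup\{v,w\})\bigr).
\]
Criterion \eqref{eq:moral} has two consequences.
\begin{itemize}
\item[(D1)] The test is negative if $L\cup\{w\}$ contains no neighbor of $v$ in $M_A$.
\item[(D2)] The test is positive if $v$ and $w$ are joined by a walk in $L\cup\{v,w\}$ each of whose steps lies in a family $F_c$ with $c\in an((A\setminus L)\cup\{v,w\})$.
\end{itemize}
In particular, $\tau_A(v,w,\emptyset)$ is positive exactly when $v$ and $w$ are adjacent in $M_A$.

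\subsection{Random Causal Graphs}
\begin{definition}[Random DAG]
The $n$ variables are placed in a uniformly random order. Each pair is joined independently with probability $p$, by an edge from the earlier variable to the later one.
\end{definition}

This is the model of Barak and Erd\H{o}s \cite{barak}, and it underlies the simulations in \cite{kb,source}. An algorithm knows $n$ and $p$, sees only the names of the variables, and may use random bits. In the analysis we identify a node with its position in the hidden order. We write $[a]=\{1,\dots,a\}$, and $(a,b]$ is an interval of integers. Put
\[
q=1-p,\qquad \ell=\lceil\ln^2n\rceil,\qquad h=\lceil \ell/p\rceil .
\]
For a sufficiently large absolute constant $C$, we consider two ranges:
\[
\text{(R1)}\quad \ell^C/n\le p\le 1/2,\qquad\qquad \text{(R2)}\quad \ell^C/n\le p\le \ell^{-C}.
\]
``With high probability'' means with probability $1-o(1)$, and ``with overwhelming probability'' means $1-n^{-\omega(1)}$. Throughout, $n$ is large.

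\subsection{Performance Bottleneck}
In either order of search, PC keeps a true edge only after trying all subsets of a neighborhood. This costs $2^{\Omega(np)}$ tests on a random DAG. There is also a second barrier. A method that deletes each non-edge by exhibiting a separating set for it needs about $(1-p)\binom n2$ tests, even if it guesses every separating set correctly. To pass this barrier, one test must rule out many edges.

\section{Reverse Order Group Testing Algorithm}
\subsection{A Motivational Example}
Let $w,x_1,\dots,x_8$ be nodes without parents that have a common child $c$. Let $v$ be a further node whose only parent is one of the $x_i$. Choose $T\subseteq\{x_1,\dots,x_8\}$, and test $v$ against $w$ given all other nodes outside $T$. Conditioning on $c$ links $w$ to every node of $T$. The test is therefore positive exactly when $T$ contains the parent of $v$, and three tests find this parent.

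The padding in \cite{source} is chosen so that it opens no path. Here it opens paths on purpose, and the single variable $w$ stands in for the whole set $T$. We now build such a device in an unknown random graph.

\subsection{The Algorithm}
We describe the algorithm in the range (R2). The rest of (R1) is covered by a variant in Appendix \ref{app:main}. The algorithm keeps an ancestral set $A$, initially $V$. It finds a sink of $A$, determines its parents and removes it. Put
\[
t=|A|,\qquad \beta=\ell^{-2},\qquad g=\ell^2h,\qquad t_0=\ell^4h .
\]
The propositions below hold for every \textit{typical} graph, as defined in Appendix \ref{app:typical}. A random DAG is typical with high probability. In a typical graph, every ancestral set satisfies $[t-h]\subseteq A\subseteq[t+h]$, and all its sinks lie beyond position $t-3h$.

\subsubsection{Find a Sink}
A \textit{pool} is a random set $L$ containing each node of $A$ independently with probability $\rho=\beta/(pt)$. A \textit{pool test} on $v$ is $\tau_A(v,w,L)$, where $L$ is a fresh pool and the \textit{root} $w$ is uniform in $A\setminus\{v\}$. Let $\pi(v)$ be the probability that it is positive.

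\begin{proposition}\label{prop:pool}
Let $A$ be ancestral with $t\ge t_0$, and let $v\in A$.
\begin{itemize}
\item[(a)] If $v$ is a sink of $A$, then $\pi(v)\le1.1\beta$. Otherwise $\pi(v)\ge1.9\beta$.
\item[(b)] If $v>t-4h$, then $\pi(v)=o(1)$. If $v\le t-g$, then $\pi(v)=1-o(1)$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:pool}. A node passes the \textit{sink test} if at most $1.5\ell$ of $\ell^3$ pool tests are positive. It passes the \textit{screen} if at most half of $\ell$ pool tests are positive. By Chernoff's bound, with overwhelming probability the sink test is correct, and the screen keeps all nodes beyond $t-4h$ and none in $[t-g]$.

\subsubsection{Find the Parents}
\begin{definition}[Connector]
A \textit{connector} for a sink $v$ of $A$ is a pair $(w,Z)$ such that, for every $T\subseteq A\setminus\{v\}$, the test $\tau_A(v,w,Z\cup T)$ is positive if and only if $T$ contains a parent of $v$.
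\end{definition}

One \textit{attempt} to build a connector draws a uniform root $w$ and $\ell^3$ pools $L$, and asks $\tau_A(v,w,L)$ for each pool. Let $Z$ be the union of the pools with a negative answer. The attempt \textit{accepts} if $\tau_A(v,w,Z)$ is negative.

\begin{proposition}\label{prop:connector}
Let $v$ be a sink of an ancestral set with $t\ge t_0$. An attempt accepts with probability $1-o(1)$. The probability that it accepts a pair that is not a connector is at most $n^{-9}$.
\end{proposition}

The proof is in Appendix \ref{app:connector}. We allow up to $\ell$ attempts. Given a connector, split $A\setminus\{v\}$ into at most $pt+1$ blocks of size at most $\lceil1/p\rceil$. Test each block. While a block is positive, find one parent in it by binary search, remove that parent from the block, and test the block again. This determines $pa(v)$ with at most
\begin{equation}\label{eq:split}
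pt+1+|pa(v)|\,(\log_2(1/p)+3)
\end{equation}
tests.

\begin{algorithm}[ht]
\caption{Reverse order group testing}\label{alg:one}
\begin{algorithmic}[1]
\STATE $A=V$
\WHILE{$|A|>t_0$}
\STATE Let $W$ be the set of nodes of $A$ that pass the screen
\STATE Apply the sink test to every node of $W$
\FOR{$\min(h,|A|-t_0)$ steps}
\STATE Take a node $v\in W$ that has passed the sink test
\STATE Build a connector for $v$ and use it to find $pa(v)$
\STATE Remove $v$ from $A$ and $W$, and apply the sink test to every node of $pa(v)\cap W$
\ENDFOR
\ENDWHILE
\STATE Learn $G[A]$ up to equivalence by Proposition \ref{prop:top}, and return the CPDAG of $G$
\end{algorithmic}
\end{algorithm}

\subsubsection{Infer the CPDAG}
The nodes that remain span a graph of polylogarithmic degree, which can be learned cheaply.

\begin{proposition}\label{prop:top}
Let $A$ be ancestral with $|A|\le t_0$.
\begin{itemize}
\item[(a)] Suppose that $|A|=t_0$, that $A^+\supset A$ is a known ancestral set of size $2t_0$, and that the parents of all nodes of $A^+\setminus A$ are known. Then $M_A$ can be found with $\ell^{O(1)}/p$ tests.
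\item[(b)] Given $M_A$, the skeleton and $v$-structures of $G[A]$ can be found with $\ell^{O(1)}/p$ tests, all chosen in advance.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:top}. For $A^+$ we use the value of $A$ when its size was $2t_0$. Together with the parent sets of the removed nodes, the proposition gives the skeleton and all $v$-structures of $G$.

\begin{theorem}\label{thm:main}
Under (R1), there is an algorithm that, with high probability, returns the CPDAG of a random DAG after at most
\[
|E|\,\bigl(\log_2(1/p)+O(1)\bigr)
\]
tests. Under (R2), Algorithm \ref{alg:one} does so in polynomial time.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\section{Optimality of the Algorithm}
\subsection{Number of Tests}
\begin{theorem}\label{thm:entropy}
Under (R1), the probability that an algorithm returns the correct skeleton after at most $|E|\log_2(1/p)$ tests is $o(1)$. This holds even if it may ask arbitrary yes/no questions about $G$.
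\end{theorem}

\begin{proof}
Fix the random bits, so that the algorithm is a binary decision tree. For a skeleton $S$ with $|S|$ edges, let $d_S$ be the least depth of a leaf that outputs $S$. Kraft's inequality gives $\sum_S2^{-d_S}\le1$. Success within the budget requires $p^{|S|}\le2^{-d_S}$, and $S$ has probability $p^{|S|}q^{\binom n2-|S|}$. The success probability is thus at most $q^{\binom n2/4}+P\bigl(|E|>\frac34\binom n2\bigr)=o(1)$.
\end{proof}

\subsection{Size of the Conditioning Sets}
The next result confirms the main intuition of \cite{source}: on dense graphs, an efficient algorithm has to use nearly full conditioning sets.

\begin{theorem}\label{thm:order}
Assume (R2) and $10\ln n/p^2\le k\le n$. An algorithm that makes at most $e^{pk/3}$ tests, each conditioning on at most $n-k$ variables, finds the skeleton with probability $o(1)$. This holds even if it is told the causal order.
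\end{theorem}

The proof is in Appendix \ref{app:order}. For $np\ge5\sqrt{n\ln n}$ we may take $k=n/2$, and the bound becomes $e^{np/6}$.

\section{Parallelization}
A \textit{batch} is a list of tests that is fixed before any of its answers is seen. The moral graph $M_A$ is obtained from one batch. For a Gaussian model with covariance $\Sigma$, it is the off-diagonal support of $(\Sigma_{AA})^{-1}$. The first stage of the reverse-order algorithm of \cite{source} computes $M_V$.

In the worst case, even deciding whether a graph is the moral graph of some DAG is NP-complete \cite{morality}. On a random DAG, however, many nodes can be removed using one moral graph and no further tests. Suppose that we know $M_B$, have shrunk $B$ to $A$, and know the parents of the nodes of $B\setminus A$. For $v\in A$ we can compute
\begin{align*}
R_v&=ch(v)\cap(B\setminus A),\qquad\qquad \mu_v=p\,|A|\,q^{|R_v|},\\
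S_v&=\{w\in A:\ w\text{ is adjacent to }v\text{ in }M_B,\ \ ch(w)\cap R_v=\emptyset\}.
\end{align*}
Thus $S_v$ consists of the neighbors of $v$ that no removed child explains. Its size is about $\mu_v$ for a sink and at least about $2\mu_v$ for any other node.

\begin{algorithm}[ht]
\caption{Reverse order decoding in batches}\label{alg:two}
\begin{algorithmic}[1]
\STATE $A=V$
\WHILE{$|A|>t_0$}
\STATE Set $B=A$ and $k=0$, and obtain $M_B$ in one batch
\WHILE{$kp^2\le\frac1{10}\ln(1/p)$ and $|A|\ge\frac12t_0e^{3kp^2}$}
\STATE Choose $v\in A$ with $|S_v|\le1.5\mu_v$
\STATE Declare $u\in A\setminus\{v\}$ a parent of $v$ if $u$ is adjacent in $M_B$ to all of $S_v\setminus\{u\}$
\STATE Remove $v$ from $A$ and set $k=k+1$
\ENDWHILE
\ENDWHILE
\STATE Obtain $M_A$ in one batch, apply Proposition \ref{prop:top}(b), and return the CPDAG of $G$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:decode}
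Under (R2), with high probability every execution of lines 5--6 selects a sink of $A$ and finds its parent set.
\end{proposition}

\begin{theorem}\label{thm:batch}
Assume (R2).
\begin{itemize}
\item[(a)] With high probability, Algorithm \ref{alg:two} returns the CPDAG in polynomial time, using at most $4+10np^2/\ln(1/p)$ batches of at most $\binom n2$ tests each.
\item[(b)] An algorithm limited to $np^2/(40\ln n)$ batches and $n^{1/p}$ tests finds the skeleton with probability $o(1)$.
\end{itemize}
\end{theorem}

For $p\le n^{-\varepsilon}$ with $\varepsilon>0$ fixed, the optimal number of batches is therefore $\Theta(1+np^2/\log n)$. Raising the budget from polynomial to $n^{1/p}$ tests saves at most a constant factor.

\begin{corollary}\label{cor:one}
Assume (R2). If $np\le\frac15\sqrt{n\ln n}$, then with high probability the parent sets of all but $o(n)$ nodes are recovered in polynomial time from $M_V$ alone. If $np\ge3\sqrt{n\ln n}$, then with high probability no change to the edges among the first $\lfloor n/2\rfloor$ nodes affects $M_V$.
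\end{corollary}

The proofs are in Appendices \ref{app:decode}--\ref{app:rounds}.

\section{Conclusion}
On random DAGs, reverse-order CI tests are as informative as arbitrary yes/no questions, up to a constant number of tests per edge. They also attain the optimal number of batches up to a constant factor when $p\le n^{-\varepsilon}$.

The two optima are attained by different algorithms, and we do not claim that both can be attained at once. The results are asymptotic, assume that $p$ is known, and use large powers of $\log n$ that we have not optimized. They do not cover bounded mean degree, which is the setting of the experiments in \cite{source}. Finally, we assume exact answers to the tests. The statistical power of the group tests on finite samples is not analyzed here.

\appendix

\section{Proofs}
\subsection{Typical Graphs}\label{app:typical}
A graph is \textit{typical} if it has properties (T1)--(T4) and, under (R2), also (T5)--(T7).

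\begin{lemma}\label{lem:basic}
Under (R1), the following hold with high probability.
\begin{itemize}
\item[(T1)] The node $u$ is an ancestor of $v$ whenever $v\ge u+h$.
\item[(T2)] For every node and every interval $I$, the number of skeleton neighbors of the node in $I$ differs from $p|I|$ by at most $0.01p|I|+\ell$.
\item[(T3)] Distinct nodes $u,v$ have at most $1.01p^2\min(u,v)+\ell$ common parents.
\item[(T4)] If $I$ is an interval with $|I|\ge4\ln n/p^2$, any two nodes before $I$ have a common child in $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Each instance of (T2) or (T3) fails with probability $e^{-\Omega(\ell)}$ by Chernoff's bound. For (T4) it suffices to consider intervals of the least allowed length, so the failure probability is at most $n^3n^{-4}$.

For (T1) we use the standard waiting-time description of descendants. Fix $u$ and expose the later nodes in order. When $r$ descendants have been found, counting $u$, let $Y_r$ be the number of non-descendants before the next descendant. Continuing the process indefinitely, the $Y_r$ are independent with $P(Y_r\ge y)=q^{ry}$. Since $1-q^r\le1-q^{r+1/2}$,
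\[
\mathbb E\,q^{-\sum_rY_r/2}=\prod_{r\ge1}\frac{1-q^r}{1-q^{r-1/2}}\le\frac1{1-q^{1/2}}\le\frac2p .
\]
Hence $\sum_rY_r\le h/2$ except with probability $(2/p)e^{-\ell/4}$. Given that at least $h/2$ of the nodes $u,\dots,u+h-1$ descend from $u$, each $v\ge u+h$ has a parent among them except with probability $e^{-\ell/2}$. A union bound finishes the proof.
\end{proof}

Put $m=\lceil4\ln n/p^2\rceil+h$. Under (R2), $m\le5\ln n/p^2$. When (T1)--(T4) hold, every ancestral set $A$ of size $t$ has the following properties.
\begin{itemize}
\item[(S1)] $[t-h]\subseteq A\subseteq[t+h]$.
\item[(S2)] Every sink of $A$ lies beyond $t-3h$. For every other $v\in A$, there are two distinct nodes $c,c'\in C_v\cap A$ beyond $t-3h$.
\item[(S3)] If $z\in A$, then $[z-m]$ is a clique of $M_A$.
\end{itemize}
Indeed, (T1) gives $[\max A-h]\subseteq A$, and $\max A\ge t$; this is (S1). By (T2), a node $v\le t-3h$ has at least two children in $(t-3h,t-h]$. For a non-sink beyond $t-3h$, take the node itself and one child; this is (S2). For (S3), apply (T4) to $(z-m,z-h]\subseteq A$.

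Say that a set $J$ \textit{ties} a set $Y$ if the graph on $Y$ that joins two nodes with a common child in $J$ is connected. Call a pool $L$ \textit{good} if $L\cap[t-g]$ is nonempty and, for every $y\in[t-g]$, the set $(t-g,t-4h]\setminus L$ ties $(L\cap[t-g])\cup\{y\}$. This depends only on $G$, $t$ and $L\cap[t-h]$. By (S1), the law of $L\cap[t-h]$ is the same for all ancestral sets of size $t$.

\begin{lemma}\label{lem:tie}
Under (R2), the following hold with high probability.
\begin{itemize}
\item[(T5)] For every $t\ge t_0$, a pool is good with probability at least $1-n^{-10}$.
\item[(T6)] For every $y\le t_0+h$, the interval $(t_0+h,2t_0-h]$ ties $[\lceil\beta/p\rceil]\cup\{y\}$.
\item[(T7)] No set of $r\le10$ nodes in $[2t_0]$ spans more than $r$ edges.
\end{itemize}
\end{lemma}

\begin{proof}
Fix sets $Y,J$ of positions, with $J$ after $Y$, $\beta/(2p)\le|Y|\le2\beta/p$ and $|J|\ge g/3$. Split $Y$ into two parts, the smaller of size $a\ge1$. The nodes of $J$ independently have a parent in both parts with probability at least $(ap/2)(|Y|p/4)\ge ap\beta/16$. Since $p\beta g\ge\ell$, the probability that none does is at most $e^{-a\ell/48}$. There are at most $n^a$ such splits. Hence $J$ ties $Y$ with overwhelming probability, which proves (T6).

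A pool is independent of $G$, and with overwhelming probability the sets in the definition of goodness have the sizes just required. So a pool is good with overwhelming probability over $G$ and $L$ together. Markov's inequality and a union bound over $t$ give (T5).

The expected number of sets violating (T7) is $O((t_0p)^{10}p)=O(\ell^{50}p)=o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pool}}\label{app:pool}
\begin{proof}
We have $g/t\le\ell^{-2}$ and $pt\ge\ell^5$. By (S1), (T2) and (T3), distinct $x,x'\in A$ satisfy
\begin{equation}\label{eq:deg}
|F_x|\le1.02pt,\qquad |pa(x)\cap pa(x')|=o(pt),\qquad |pa(x)\cap[t-g]|\ge0.98pt\ \text{ if }x>t-g .
\end{equation}
The node $v$ has at most $1.02pt\,|C_v\cap A|$ neighbors in $M_A$. Each lies in $L\cup\{w\}$ with probability at most $\rho+1/(t-1)=(1+o(1))\rho$, because $p=o(\beta)$. By (D1),
\[
\pi(v)\le1.1\beta\,|C_v\cap A| .
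\]
For a sink, $|C_v\cap A|=1$. For $v>t-4h$, (T2) gives $|C_v\cap A|=O(\ell)$. This proves both upper bounds.

If $v\le t-g$, $w\le t-g$ and $L$ is good, then both $v$ and $w$ are tied to $L\cap[t-g]$, and the test is positive by (D2). This completes (b).

Finally let $v$ be a non-sink, and take $c,c'$ from (S2). By \eqref{eq:deg}, the set $P=(pa(c)\cup pa(c'))\cap[t-g]$ has at least $1.95pt$ nodes. With probability at least
\[
1-e^{-1.95\beta}-2\rho-n^{-10}=(1.95-o(1))\beta,
\]
the pool is good, contains some $y\in P$, and avoids $c$ and $c'$. Independently, $w\le t-g$ with probability $1-o(1)$. In that case $v$ and $y$ lie together in $F_c$ or $F_{c'}$, and goodness supplies a walk from $y$ to $w$. The test is positive by (D2).
\end{proof}

\subsection{Proof of Proposition \ref{prop:connector}}\label{app:connector}
\begin{proof}
\textit{Acceptance.} By (T2), $v$ has at most $2pg$ parents beyond $t-g$. The probability that one of the pools contains such a parent is at most $\ell^3\rho\cdot2pg\le2/\ell$. So with probability $1-o(1)$ no pool does, all pools are good, and $w\in[t-g]\setminus pa(v)$. Then every pool that contains a parent of $v$ is positive by (D2). Hence $Z$ contains no parent, and the attempt accepts by (D1).

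\textit{Correctness.} If $w\in pa(v)$, the attempt rejects, so fix $w\notin pa(v)$. Let $x\in A\setminus\{v\}$ lie beyond $t-g$. By \eqref{eq:deg}, at least $0.9pt$ parents of $x$ lie in $[t-g]\setminus pa(v)$. With probability at least $\beta/2$, a pool contains one of them and avoids $pa(v)$. Such a pool is negative by (D1), so it is included in $Z$. Consequently, except with probability $ne^{-\ell/2}+\ell^3n^{-10}\le n^{-9}$, all pools are good and
\begin{equation}\label{eq:dom}
\text{every }x\in A\setminus\{v\}\text{ beyond }t-g\text{ has a parent in }Z\cap[t-g].
\end{equation}
Assume this, and fix a pool $L_0\subseteq Z$.

Let $T$ be arbitrary, and suppose that $Z\cup T$ contains a parent $x$ of $v$. By \eqref{eq:dom}, each of $x$ and $w$ either lies in $[t-g]$ or has a parent in $Z\cap[t-g]$. Since $L_0$ is good, the two resulting nodes of $[t-g]$ are joined by a walk through $L_0$ that uses only families $F_c$ with $c\le t-4h$. All such $c$ are ancestors of $v$, by (S2) and (T1). The remaining steps use $F_v$, $F_x$ and $F_w$. By (D2), $\tau_A(v,w,Z\cup T)$ is positive.

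Taking $T=\emptyset$ shows that an accepted $Z$ contains no parent of $v$. If $T$ contains none either, the test is negative by (D1).
\end{proof}

\subsection{Proof of Proposition \ref{prop:top}}\label{app:top}
\begin{proof}
By (S1) and (T2), the moral graphs in this proof have maximum degree at most $\Delta=O(\ell^{10})$.

(a) By (T6), the known families of $A^+\setminus A$ provide a spanning tree of $M_{A^+}[A]$, and every node of $A$ has a child in $A^+\setminus A$. Let $L$ be a subtree, $w\in L$ and $u\in A\setminus L$. For the test $\tau_{A^+}(u,w,L)$, the ancestral set in \eqref{eq:moral} is all of $A^+$. The test is therefore positive exactly when $u$ has a neighbor in $L$ in $M_{A^+}$.

We now use a folklore tree search. For each $u\in A$, delete $u$ from the tree and test each component. In a positive component, find one neighbor of $u$ by binary search over the initial segments of a breadth-first order, which are subtrees. Delete that neighbor and treat the new components in the same way. At most $\Delta$ neighbors are found, and each deletion creates at most $\Delta$ components. This determines $M_{A^+}[A]$ with $O(t_0(\Delta^2+\Delta\log n))$ tests. That graph contains $M_A$, and one test $\tau_A(u,w,\emptyset)$ for each of its edges determines $M_A$.

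(b) Form the bipartite graph with nodes $u$ and $c^*$, for $u,c\in A$, in which $u$ is joined to $c^*$ when $u\in F_c$. Contracting all edges $cc^*$ gives the skeleton of $G[A]$, without parallel edges. By (T7), the bipartite graph has no connected subgraph with at most $10$ nodes and two independent cycles.

Suppose that $u\notin F_c$ is adjacent in $M_A$ to three members of $F_c$. These four nodes are connected through at most three other families. Adding $c^*$ creates two independent cycles, which is impossible. So a clique that contains three members of a family lies inside it. In particular, every family with at least three members is a maximal clique.

Moreover, some three nodes of any $4$-clique lie in one family, since otherwise the bipartite graph contains a subdivided $K_4$ on $10$ nodes. Hence every maximal clique with at least four nodes is a family, and each node lies in $O(\Delta^2)$ maximal cliques.

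Call $K$ a \textit{candidate} for $v$ if $K$ is empty, is a single neighbor of $v$, or equals $Q\setminus\{v\}$ for a maximal clique $Q\ni v$. We have shown that $pa(v)$ is a candidate. Ask $(u,v,K)$ for every $v$, every neighbor $u$ of $v$ in $M_A$, and every candidate $K\not\ni u$ for $v$. These are $O(t_0\Delta^3)$ tests.

Let $u<v$ be non-adjacent in $G$. If they are adjacent in $M_A$, the test with $K=pa(v)$ separates them. Otherwise $A\setminus\{u,v\}$ does. We thus obtain the skeleton and a separating set for each non-adjacent pair. As in PC, an unshielded triple is a $v$-structure exactly when its middle node is outside that set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Let $G$ be typical. With high probability $|E|=\Theta(n^2p)$. The costs \eqref{eq:split} sum to at most $|E|\log_2(1/p)+O(n^2p)$. It remains to prove correctness and to bound all other tests by $O(n^2p)$.

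\textit{The range (R2).} Each subroutine uses fresh random bits. By Propositions \ref{prop:pool} and \ref{prop:connector} and a union bound, with high probability none fails. Consider an iteration of the outer loop that starts at size $t$. Then
\[
A\setminus[t-4h]\subseteq W\subseteq(t-g,t+h].
\]
The size of $A$ stays at least $t-h$ during the iteration, so by (S2) all sinks lie in $W$. A node becomes a sink only when one of its children is removed, and it is then tested again. Hence line 6 always finds a sink, and the output is correct.

The screen costs at most $n\ell$ tests per iteration. There are at most $g+h$ sink tests in line 4, and $O(pg)$ in each execution of line 8 by (T2). Each connector costs $O(\ell^4)$ tests. There are at most $n/h+1$ iterations, so these costs total $O(n^2p)+n\ell^{O(1)}$. Line 11 adds $\ell^{O(1)}/p$. The exponents do not depend on $C$, and $np\ge\ell^C$, so the sum is $O(n^2p)$. All steps take polynomial time.

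\textit{The range $\ell^{-C}<p\le1/2$.} Now $h$ and $m$ are $\ell^{O(1)}$. We remove sinks while $t\ge\ell^2m$. A \textit{pair test} on $v$ is $\tau_A(v,w,\emptyset)$ with a uniform root $w$. By (S2), (T2) and (T3), it is positive with probability at most $1.03p$ for a sink and at least $1.45p$ for a non-sink. So $h$ pair tests give a sink test that is correct with overwhelming probability.

To build a connector for a sink $v$, make $h$ pair tests, let $Z$ be the set of roots with negative answers, and take any $w\in Z$. Then $Z\cap pa(v)=\emptyset$. By (S2) and (S3), $[t-3h-m]$ is a clique of $M_{an(v)}$. Every other $x\in A\setminus\{v\}$ has at least $pt/3$ parents in this clique that are not parents of $v$, by (T2) and (T3). With overwhelming probability each such $x$ has one of them in $Z$. Then (D1) and (D2) show that $(w,Z)$ is a connector.

A \textit{sweep} makes one pair test on every node of $A$ and applies the sink test to the nodes with a negative answer. It finds the parents of the sinks so detected and then removes them. By (S3), a node of $[t-m]$ has a negative answer with probability $O(m/t)$. With overwhelming probability only $O(m)$ nodes receive the sink test. Apart from \eqref{eq:split}, a sweep therefore costs $O(n)$ tests.

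In each sweep, the sinks are detected independently, each with probability at least $1/3$. The number of sweeps that $v$ spends as a sink can thus be bounded by a geometric variable $\gamma_v$ with mean $3$, where the $\gamma_v$ are independent of each other and of $G$. Start from a node removed in the last sweep, and pass repeatedly to the child that was removed last. This shows that the number of sweeps is at most $\sum_{v\in P}\gamma_v$ for some directed path $P$. Since $\mathbb E(6/5)^{\gamma_v}=2$,
\[
\mathbb E\sum_P(6/5)^{\sum_{v\in P}\gamma_v}=\sum_{r\ge1}\binom nrp^{r-1}2^r\le e^{2np}/p .
\]
By Markov's inequality there are $O(np)$ sweeps with high probability.

The remaining ancestral set lies in $[2\ell^2m]$. By a first-moment bound, with high probability its skeleton has clique number $O(\log\log n)$. We apply \cite[Theorem 1]{gas}: the CPDAG of a DAG on $t$ nodes can be found with $t^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. Here this is $n^{o(1)}$.
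\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}\label{app:order}
\begin{proof}
Let $T=[n-m]$, and note that $k\ge2m$. Obtain $G'$ from $G$ by adding all edges from $T$ to the last node $n$. Run the algorithm on $G'$. Its tests and its output are independent of the set $pa(n)\cap T$ in $G$.

Each test $(i,j,K)$ has $|T\setminus K|\ge k/2$. Except with probability $e^{pk/3}e^{-pk/2}=o(1)$, for every test the set $T\setminus K$ contains a parent $z$ of $n$ in $G$. Assume this, and that $G$ is typical. We claim that all answers are the same in $G$ and $G'$.

If $n\notin K\cup\{i,j\}$, the moral graphs in \eqref{eq:moral} coincide. Otherwise, by (S3), the ancestral set $A$ in $G$ contains $T$, and $T$ is a clique of $M_A$. The ancestral set in $G'$ is then also $A$. Each extra moral edge of $G'$ joins some $u\in T$ to some $x\in F_n$, and it can be replaced by the walk $u,z,x$. This proves the claim.

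So with high probability the two runs have the same output. An output independent of $pa(n)\cap T$ is correct with probability at most $q^{|T|}\le q^{n/2}=o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:decode}}\label{app:decode}
\begin{proof}
Let $G$ be typical. We treat all ancestral pairs $A\subseteq B$ at once, with $t=|A|$ and $k=|B\setminus A|$ satisfying the conditions in line 4. Note that $S_v$ is the set of neighbors $w$ of $v$ in $M_A$ with $ch(w)\cap R_v=\emptyset$. The probabilities below refer to the random DAG, in which the sets $ch(w)$ are independent. We condition only on one or two of these sets, and we discard values of them that violate (T2).

\textit{Line 5.} Fix $t,k$ and $v\le t+h$, and condition on $ch(v)$. By (S1),
\[
ch(v)\cap(t+h,t+k-h]\ \subseteq\ R_v\ \subseteq\ ch(v)\cap(t-h,t+k+h].
\]
By (T2), this leaves $e^{O(\ell)}$ possible values $R$ of $R_v$. Each has $|R|\le1.01p(k+2h)+\ell$, so
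\[
\mu:=ptq^{|R|}\ge\tfrac12pt\,e^{-1.1kp^2}\ge\ell^5/4 .
\]
Fix such an $R$. The number of $w<v$ with $w\to v$ and $ch(w)\cap R=\emptyset$ is binomial with mean at most $(1+o(1))\mu$. Next fix distinct $c,c'\in C_v\setminus R$ beyond $t-3h$. The number of $w\in[t-3h]\setminus\{v\}$ for which $ch(w)$ meets $\{c,c'\}$ and avoids $R$ is binomial with mean $(2-o(1))\mu$.

The first count is at most $1.5\mu$ and the second exceeds $1.5\mu$, except with probability $e^{-\Omega(\ell^5)}$. This survives a union bound over $t,k,v,R,c,c'$. For a sink, $|S_v|$ equals the first count. For a non-sink, it is at least the second count with $c,c'$ from (S2). Hence exactly the sinks satisfy the condition in line 5.

\textit{Line 6.} If $v$ is a sink, then $S_v\subseteq pa(v)$, so every true parent is declared a parent. For $u\in A\setminus F_v$, we must find $w\in S_v\setminus\{u\}$ that is not adjacent to $u$ in $M_B$.

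Fix $t,k,u$ and $v>t-3h$. Condition on $ch(u)$ and $ch(v)$, with $v\notin C_u$. Put
\[
s=\lfloor\min(t/2,p^{-2})\rfloor,\qquad I=(t-3h-s,\,t-3h],\qquad D=(C_u\cup ch(v))\cap(t-3h-s,\,t+k+h].
\]
Then $v\notin D$. By (T2), $|I\setminus D|\ge s/2$ and $|D|\le2.02p(s+k+4h)+2\ell+1$. The nodes $w\in I\setminus D$ differ from $u$ and $v$. They independently satisfy $w\to v$ and $ch(w)\cap D=\emptyset$, each with probability at least $pq^{|D|}\ge pe^{-3-3kp^2}$. The conditions in line 4 give
\[
sp\,e^{-3kp^2}\ge\min\bigl(pt_0/5,\ p^{-0.7}/2\bigr)\ge\ell^5/5 .
\]
So such a node $w$ exists with overwhelming probability, simultaneously for all $t,k,u,v$. It belongs to $S_v$ because $R_v\subseteq D$. Also $C_w\cap C_u\cap B=\emptyset$, which says that $w$ is not adjacent to $u$ in $M_B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:batch}(a) and Corollary \ref{cor:one}}
\begin{proof}
Correctness follows from Propositions \ref{prop:decode} and \ref{prop:top}(b). If the inner loop stops because its first condition fails, it has removed more than $\ln(1/p)/(10p^2)$ nodes. This happens at most $10np^2/\ln(1/p)$ times. Otherwise it stops with $|A|<\frac12t_0p^{-0.3}$. If another iteration of the outer loop follows, it has $kp^2\le t_0p^{1.7}=o(1)$ throughout and ends with $|A|<t_0$. Line 10 uses two more batches, each with fewer than $\binom n2$ tests. This proves Theorem \ref{thm:batch}(a).

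If $np\le\frac15\sqrt{n\ln n}$, then $np^2\le\frac1{25}\ln n\le\frac1{10}\ln(1/p)$. The first run of the inner loop uses only $M_V$, and it ends with $|A|<t_0e^{3np^2}$. If $np^2\le1$, this is $O(t_0)=o(n)$. Otherwise $p>n^{-1/2}$, and it is at most $\ell^{O(1)}n^{1/2+3/25}=o(n)$.

If $np\ge3\sqrt{n\ln n}$, then (T4) applies to the interval $(\lfloor n/2\rfloor,n]$. The families of its nodes already make the first $\lfloor n/2\rfloor$ nodes a clique of $M_V$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:batch}(b)}\label{app:rounds}
\begin{proof}
Fix the random bits of an algorithm with $R\le np^2/(40\ln n)\le n/(8m)$ batches. We show that a batch can only reach $2m$ further positions from each end of the order.

For $0\le r\le R$, let $U_r=(2rm,n-2rm]$. Let $\mathcal F_r$ record the names at the positions outside $U_r$, together with the parent sets of those nodes as sets of names. Given $\mathcal F_r$, the remaining names are arranged uniformly in $U_r$, and the edges into $U_r$ are still independent with probability $p$.

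Obtain $G_r$ from $G$ by giving each node of $U_r$ all earlier nodes as parents. Reordering $U_r$ changes neither the skeleton nor the $v$-structures of $G_r$. So $\mathcal F_r$ determines the answer to every test in $G_r$.

Consider the \textit{ideal run}, in which batch $r$ is answered according to $G_r$. Its output is determined by $\mathcal F_R$. Since $|U_R|\ge n/2$, it matches the skeleton of $G$ on $U_R$ with probability $o(1)$. It suffices to show that, with high probability, all answers of the ideal run are also correct for $G$.

Condition on $\mathcal F_{r-1}$, which determines batch $r$ of the ideal run, and take a test $(i,j,K)$ of this batch. Write $U_{r-1}=(a,b]$, so that $U_r=(a+2m,b-2m]$.

\textit{Case 1: $K$ contains at least half of the names in $(a,b]$.} Except with probability $2^{-m}$, the set $K$ contains a node of $(b-m,b]$.

\textit{Case 2: $K$ contains fewer than half of them.} Let $\xi=|(a,a+m]\setminus K|$. Sampling without replacement is dominated in convex order by sampling with replacement \cite[Theorem 4]{hoeffding}, so $\mathbb E\,q^\xi\le(1-p/2)^m$. Except with probability $ne^{-pm/2}$, every node of $(a+m,b]$ has a parent in $(a,a+m]\setminus K$.

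In both cases the exceptional probability is at most $n^{1-2/p}$. There are at most $n^{1/p}$ tests, so with high probability no exception occurs and $G$ is typical. Assume this.

Since $G\subseteq G_r$, a test that is positive in $G$ is positive in $G_r$. For the converse, let $A=an(K\cup\{i,j\})$ in $G$, and let $D=[b-2m]$. If $A\cap U_r=\emptyset$, the moral graphs in \eqref{eq:moral} for $G$ and $G_r$ coincide. Otherwise we claim that $(A\cap D)\setminus K$ lies in one component of $M_A-K$. In Case 1, $D$ is a clique by (S3). In Case 2, $A$ contains a node beyond $a+2m$, so $[a+m]$ is a clique by (S3), and every other node of $A\cap D$ has a parent in $[a+m]\setminus K$. This proves the claim.

Now take a path from $i$ to $j$ that avoids $K$ in the moral graph for $G_r$. Outside $D$, the graphs $G$ and $G_r$ have the same parent sets and the same ancestors of $K\cup\{i,j\}$. An edge of the path with an endpoint outside $D$ comes from a family $F_c$ with $c\notin D$, so it is an edge of $M_A$. If the path meets $D$, its first and last nodes in $D$ therefore lie in $A$. By the claim, the part between them can be replaced by a walk in $M_A-K$. Hence the test is positive in $G$.
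\end{proof}

\end{document}
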